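# Interactive Centerpoint Algorithm (ICA) for Convex Multiobjective Programming: Linear Convergence from Comparisons of Nondominated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider convex multiobjective programs with $k$ objectives scaled to $[0,1]$, and a decision maker (DM) with an unknown increasing quasiconcave value function. The DM is only ever asked to choose between two nondominated solutions. Answers are assumed exact, and computation between questions is unrestricted. We describe an algorithm that uses at most $2^{24k}\ln(3/\varepsilon)$ comparisons to find a solution at least as good as every feasible criterion vector lowered by $\varepsilon$ in each component. For $k\ge27$ and $\varepsilon\le2^{-4k}$, we prove a lower bound of order $k^{-1}2^{k/4}\log(1/\varepsilon)$, even for linear programs. The worst-case number of comparisons in this range is therefore $2^{\Theta(k)}\log(1/\varepsilon)$. If the value function is continuously differentiable, with a nonzero gradient whose direction has a known modulus of continuity, then $O(k^{12}\ln(3/\varepsilon))$ comparisons suffice. Both upper bounds rest on a centerpoint theorem for nondominated sets.

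**Keywords:** multiobjective programming, interactive procedures, pairwise comparisons, convex cones, centerpoints, rate of convergence

## 1 Introduction

A decision maker (DM) with several conflicting objectives can seldom write down the value function by which solutions are to be judged. Interactive procedures get around this by showing solutions and collecting reactions. Because the attention of the DM is scarce, a basic measure of such a procedure is the number of questions it needs to reach a final solution.

Procedures differ in what they ask. Geoffrion, Dyer and Feinberg (1972) ask for marginal rates of substitution. Zionts and Wallenius (1983) ask about adjacent solutions and tradeoffs. The Tchebycheff method of Steuer and Choo (1983) asks only for a choice among nondominated solutions. Building on it, Luque, Ruiz and Steuer (2010) designed the modified interactive Chebyshev algorithm (MICA), and proved that for convex problems the solutions it shows respect the reservation levels of the DM. The nonconvex case is examined in Luque (2015).

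The authors of MICA also predicted that simple interfaces of a single pattern could come to capture the power of several existing procedures. Their theorem concerns which solutions are shown, and the steering is left to the DM. This leaves a basic question. Can choices among nondominated solutions, and nothing else, be guaranteed to lead quickly to the best one?

The difficulty is geometric. Even for a convex problem, the nondominated set can be curved, branched, of varying dimension, and not closed. Methods of convex optimization need to test points outside it. Replacing such a point by one that dominates it changes its value by an unknown amount, so the intended comparison is lost.

We answer the question for exact answers and unrestricted computation, with the accuracy $\varepsilon$ defined in Section 2.

1. For every convex problem and every increasing quasiconcave value function, $2^{24k}\ln(3/\varepsilon)$ comparisons of nondominated solutions suffice (Theorem 3). Thus the error falls geometrically with the number of questions.
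2. For $k\ge27$ and $\varepsilon\le2^{-4k}$, a factor exponential in $k$ must multiply $\log(1/\varepsilon)$ (Theorem 5). It cannot be reduced to a cost paid once at the start.
3. For continuously differentiable value functions with a nonzero gradient whose direction has a known modulus of continuity, the factor is polynomial in $k$ (Theorem 4). The number of questions does not depend on the modulus.

Any feasible reservation levels can be respected throughout. To our knowledge, these are the first guarantees of linear convergence on general convex problems for a procedure that only compares nondominated solutions.

The paper is organized as follows. Section 2 gives the model, and Section 3 reviews the work on which we draw. Section 4 states two geometric theorems, which Section 5 turns into an algorithm. Section 6 gives the example behind the lower bound, and Section 7 concludes. The longer proofs are in the Appendix.

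## 2 Formulation and Background Concepts

We address the problem
$$\max\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{subject to } x\in X,\tag{1}$$
with $k\ge2$. Let $Z=f(X)$. Inequalities between vectors hold in every component. A point $z\in Z$ is *nondominated* if no other $z'\in Z$ satisfies $z'\ge z$, and $N$ is the set of such points. We write
$$D=Z-\mathbb R^k_+,\qquad e=(1,\dots,1),\qquad \Lambda=\{\lambda\ge0\mid\lambda\cdot e=1\}.$$

The following *conditions* are used.

1. $X$ is nonempty, compact and convex, the $f_i$ are continuous and concave, and they are scaled so that $Z\subset[0,1]^k$.
2. The value function $u:\mathbb R^k\to\mathbb R$ is quasiconcave, and $z>z'$ implies $u(z)>u(z')$.
3. (Theorem 4 only.) The function $u$ is continuously differentiable with $\nabla u\ne0$. A modulus of continuity of $\lambda(z)=\nabla u(z)/\|\nabla u(z)\|_1$ on $[0,1]^k$ is known.

Under condition 1, $D$ is closed and convex. Feasible reservation levels can be added to the constraints of $X$. This preserves condition 1, and the nondominated points of the restricted problem are nondominated in the original one. Hence reservation levels need no further treatment.

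A procedure knows problem (1) but not $u$. In a *comparison* it shows two points of $N$, and the DM names one that is at least as good as the other. Ties may be broken arbitrarily. Only comparisons are counted, and the two points may be arbitrarily close.

**Definition 1.** For $0<\varepsilon\le1$, a point $\hat z\in N$ is *$\varepsilon$-final* if $u(\hat z)\ge u(z-\varepsilon e)$ for all $z\in Z$.

The definition depends only on the ordering induced by $u$. If $u$ is $L$-Lipschitz in the maximum norm, it gives $u(\hat z)\ge\max_Zu-L\varepsilon$.

## 3 Overview of Influencing Procedures

From the Tchebycheff method and MICA we take multiple probing, in which each iteration presents a group of nondominated solutions. Those procedures obtain the group from dispersed weight vectors. Here it is chosen so that every possible answer eliminates many candidates.

The elimination uses the convex cones of Korhonen, Wallenius and Zionts (1984), surveyed by Nasrabadi et al. (2019). We need the following form. If $u(g^0)\le u(g^i)$ and $b_i\ge0$ for all $i$, then
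$$y<g^0+\sum_ib_i(g^0-g^i)\quad\Longrightarrow\quad u(y)<u(g^0).\tag{2}$$
Indeed, $g^0>(y+\sum b_ig^i)/(1+\sum b_i)$, so $u(y)\ge u(g^0)$ would contradict condition 2.

When arbitrary points may be tested, convex optimization needs a number of function values polynomial in the dimension and in $\log(1/\varepsilon)$; see Nemirovsky and Yudin (1983) and Protasov (1996). For comparisons under smoothness or regularity assumptions, see Karabag, Neary and Topcu (2021), Zhang and Li (2024), Scheinberg and Xiong (2026), and Richtárik and Mahran (2026). These methods do not confine their questions to a nondominated set.

By the theorem of Rado (1946), any $n$ points in $\mathbb R^k$ have a *centerpoint*: every closed halfspace containing it contains at least $n/(k+1)$ of them. Rusciano (2019) carried this to Hadamard manifolds by a fixed-point argument, and used it to bound subgradient queries. We also use a fixed point of Euclidean centerpoints. However, $N$ has neither tangent spaces nor geodesics, and a substitute must be built.

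Finally, Kane, Lovett, Moran and Zhang (2017) infer many signs of a linear function from few comparisons. Kane, Lovett and Moran (2018) and Hopkins et al. (2020) combine this idea with the rescaling of Forster (2002). Lemma 1 in the Appendix is a volumetric version of that rescaling on a dense subspace.

## 4 Theoretical Foundations of the Algorithm

Suppose that $z^1,\dots,z^n\in D$ are the candidates still in contention. We seek a location from which each candidate is dominated by a direction that can be followed inside $N$. We also want many of these directions to be unfavorable, whatever the tradeoffs of the DM. Theorem 1 provides this for sufficiently many of the candidates.

**Theorem 1.** *Let condition 1 hold, and let $z^1,\dots,z^n\in D$. There exist a set $I\subset\{1,\dots,n\}$, points $p^\nu\in N$ converging to a point $p$, positive numbers $\tau_\nu\to0$, and vectors $d^j\ge z^j-p$ $(j\in I)$, such that:*

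*(a) for every $\lambda\in\Lambda$, at least $n/(k+1)$ indices $j\in I$ satisfy $\lambda\cdot d^j\le0$;*

*(b) for every vector $w=td^j$ with $t>0$ and $j\in I$, there are points $w^\nu\in N$ with $(w^\nu-p^\nu)/\tau_\nu\to w$.*

*Proof.* See the Appendix. □

We call the vectors $td^j$ *probes*. By (b), any finite set of probes can be reproduced inside $N$, at a small scale, as accurately as we wish.

Consider a finite list of pairs of probes $(w,w')$, each recording that $w$ is no better than $w'$. Call $\lambda\ge0$ *consistent* with the list if $\lambda\cdot(w-w')\le0$ for every pair.

**Definition 2.** The list *settles* an index $j\in I$ if $\lambda\cdot d^j\le0$ for every consistent $\lambda$.

By Farkas' lemma, this holds if and only if
$$d^j\le\sum_{(w,w')}b_{ww'}(w-w')\quad\text{for some }b_{ww'}\ge0.\tag{3}$$

The next theorem gives one group of probes in which any choice of a worst member settles a fixed share of the indices. Neither the share nor the bound on the size of the group depends on $n$ or on the shape of $Z$.

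**Theorem 2.** *In the setting of Theorem 1, there is a nonempty set $W$ of at most $2^{9k}$ probes such that, for every $w\in W$, the list $\{(w,w')\mid w'\in W\}$ settles at least $2^{-14k}n$ indices.*

*Proof.* See the Appendix. □

## 5 ICA Algorithm

The interactive centerpoint algorithm proceeds as follows.

**Step 1. Initialization.** Take as candidates the points of $D\cap[0,1]^k$ whose components are multiples of $\varepsilon/2$.

**Step 2. Locating the center.** Apply Theorems 1 and 2 to the current candidates $z^1,\dots,z^n$. For each $w\in W$ and each index $j$ settled by its list, fix multipliers as in (3).

**Step 3. Forming the group.** Choose $\nu$ so large that, for all these $w$ and $j$,
$$z^j-\frac\varepsilon2e<w^\nu+\sum_{w'\in W}\frac{b_{ww'}}{\tau_\nu}\,(w^\nu-w'^{\,\nu}).\tag{4}$$
This is possible because the right side tends to $p+\sum b_{ww'}(w-w')\ge p+d^j\ge z^j$.

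**Step 4. Consulting the DM.** With $|W|-1$ comparisons, find a least preferred member $w^\nu$ of the group. Compare it with the incumbent, if there is one, and keep the better as the incumbent.

**Step 5. Elimination.** Delete the candidates settled by the list of $w$.

**Step 6. Termination rule.** If candidates remain, go to Step 2. Otherwise stop with the incumbent $\hat z$.

**Theorem 3.** *Under conditions 1 and 2, ICA shows only nondominated points and returns an $\varepsilon$-final solution after at most $2^{24k}\ln(3/\varepsilon)$ comparisons.*

*Proof.* By (2) and (4), every deleted candidate satisfies $u(z^j-\frac\varepsilon2e)<u(w^\nu)\le u(\hat z)$. Rounding any $z\in Z$ down gives an initial candidate $z^j$ with $z-\varepsilon e<z^j-\frac\varepsilon2e$. Hence $\hat z$ is $\varepsilon$-final.

There are at most $(3/\varepsilon)^k$ initial candidates, and each iteration deletes a share of at least $2^{-14k}$. So there are at most $2^{14k}k\ln(3/\varepsilon)+1$ iterations. Each uses at most $2^{9k}$ comparisons, and $k+1\le2^k$. □

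If the tradeoffs of the DM vary continuously, the preferences among probes are nearly linear. The large group can then be replaced by a much shorter sequence of questions.

**Theorem 4.** *Under conditions 1 to 3, a deterministic variant of ICA returns an $\varepsilon$-final solution after $O(k^{12}\ln(3/\varepsilon))$ comparisons of nondominated points. The implied constant is absolute.*

*Proof.* See the Appendix. □

Notice that the order in $\varepsilon$ is optimal for deterministic procedures in both theorems, for every $k\ge2$. Take $Z=\{(s,1-s,0,\dots,0)\mid0\le s\le1\}$ and $u(z)=-\exp(t-z_1)-\exp(1-t-z_2)$, with $t\in[0,1]$. An $\varepsilon$-final point has $\cosh(s-t)\le\exp\varepsilon$, so $|s-t|\le2\sqrt\varepsilon$. Locating $t$ this closely takes $\Omega(\log(1/\varepsilon))$ binary answers.

## 6 Illustrative Example

We now give a multiobjective linear program in which the exponential cost recurs at every scale of accuracy.

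Let $k\ge27$ and $r=\lfloor(k-3)/4\rfloor$. Divide $\{1,\dots,4r\}$ into $r$ blocks of four. A *pattern* is a set with one index from each block, so there are $B=4^r$ patterns. Let $\theta=1/(16B)$.

Form a tree of depth $q$ in which every internal node has $B$ children, labeled by the $B$ patterns. Write $R_v$ for the label of node $v$. The root is at level $0$ and has center $0$. The children at level $l$ of a node with center $t$ have centers $t+3i\theta^l$, $i=0,\dots,B-1$. For a node $v$ at level $l$ with center $t_v$, and for $y\in\mathbb R^2$, let
$$a_v(y)=\theta^{2l}-(y_2-2t_vy_1+t_v^2),\qquad\varphi_i(y)=\sum_{v\ne\text{root}:\ i\in R_v}a_v(y)^+,$$
where $a^+=\max(a,0)$. The problem is
$$\begin{aligned}\max\quad&f_i=x_i-\frac1{2r}\sum_{j=1}^{4r}x_j\qquad(i=1,\dots,4r)\\ \max\quad&(f_{4r+1},f_{4r+2},f_{4r+3})=(y_1,\ y_2,\ -y_1-y_2)\\ \text{subject to}\quad&\varphi_i(y)\le x_i\le1\qquad(i=1,\dots,4r)\\ &y\in\operatorname{conv}\{(t_v,t_v^2)\mid v\text{ a leaf}\}.\end{aligned}\tag{5}$$
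Any remaining objectives are zero. The feasible region is a polytope. All objectives lie in $[-2,1]$, and we scale them by $z\mapsto(z+2e)/3$.

At a nondominated point, at most $2r$ of the slacks $x_i-\varphi_i(y)$ are positive. Otherwise, lowering all the corresponding $x_i$ by the same small amount would improve each of $f_1,\dots,f_{4r}$. The positive slacks can therefore cover at most $2^r$ of the $4^r$ patterns. We shall let the DM favor one leaf, and make each branch on the way to it invisible until a point is shown that enters that branch or covers its pattern.

**Theorem 5.** *Let $k\ge27$, $\varepsilon\le2^{-4k}$ and $q=\lfloor\log_2(1/\varepsilon)/(4k)\rfloor$. Consider any procedure for (5), possibly randomized, that shows only nondominated points, and at most $2^{r-6}q$ of them including its output. There is a concave piecewise linear $u$ satisfying condition 2 for which the output is $\varepsilon$-final with probability at most $1/4$. This holds even if the DM reports the exact value of $u$ at every point shown.*

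*Proof.* See the Appendix. □

Since exact values determine all choices and rankings, the bound also applies to selection from groups, with every point shown being counted.

## 7 Conclusions

In this paper, we have shown that exact choices between nondominated solutions suffice for linear convergence in convex multiobjective programming with an increasing quasiconcave value function. For $k\ge27$ and $\varepsilon\le2^{-4k}$, the worst-case number of choices is $2^{\Theta(k)}\log(1/\varepsilon)$. Under condition 3 the factor in $k$ becomes polynomial, as it is when arbitrary points may be tested. In this sense the prediction of Luque, Ruiz and Steuer holds for smooth preferences, even with an interface simpler than that of MICA.

The results concern the information in the answers of the DM. The constants are large, we give no efficient way to compute the center, and the points compared may be too close for a person to distinguish. Versions that are computationally efficient, or that tolerate a threshold of indifference, remain to be found.

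## Appendix

### Proof of Theorem 1

*A continuous lift.* Let $\psi(z)=-\sum_i\exp(-z_i)$. For $\delta>0$ and $y\in D$, let $G(y)$ maximize $\psi$ over the compact convex set $\{z\in D\mid z\ge y-\delta e\}$. Since $\psi$ is strictly concave and strictly increasing in each component, $G(y)$ is unique and belongs to $N$.

The map $G$ is continuous on $D$. Suppose $y^m\to y$ and $G(y^m)\to z'$. Then $z'$ is feasible for $y$. For $s\in(0,1)$, the point $(1-s)G(y)+sy$ is feasible for $y^m$ when $m$ is large. Letting $m\to\infty$ and then $s\to0$ gives $\psi(z')\ge\psi(G(y))$, so $z'=G(y)$.

*A fixed point.* For an integer $\nu\ge2$, set
$$\rho=1-1/\nu,\qquad J=2\nu^3,\qquad\delta=\frac{\rho^J}{\nu(J+1)}.$$
For $y\in\operatorname{conv}Z\subset D$, define points of $N$, continuous in $y$, by
$$g^{j,0}=G(z^j),\qquad g^{j,l+1}=G\big((1-\rho)G(y)+\rho g^{j,l}\big)\quad(0\le l<J).$$
Let $\Gamma(y)$ be the intersection of the sets $\operatorname{conv}\{g^{j,J}\mid j\in A\}$ over all index sets $A$ with $|A|>kn/(k+1)$. Any $k+1$ such index sets share an element, so $\Gamma(y)\neq\emptyset$ by Helly's theorem. The map $\Gamma$ has convex values in $\operatorname{conv}Z$ and a closed graph. Kakutani's theorem gives $y\in\Gamma(y)$. Fix this $y$ and put $p^\nu=G(y)$.

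*Monotone directions.* Define
$$d^{j,l}=\rho^{-l}(g^{j,l}-p^\nu)+\Big(\delta\sum_{i=0}^l\rho^{-i}\Big)e.$$
The coefficient of $e$ is at most $1/\nu$. Since $G(y')\ge y'-\delta e$ for every $y'\in D$,
$$z^j-p^\nu\le d^{j,0}\le d^{j,1}\le\dots\le d^{j,J}.\tag{6}$$

Let $\lambda\in\Lambda$. Because $y\in\Gamma(y)$, at most $kn/(k+1)$ indices have $\lambda\cdot g^{j,J}>\lambda\cdot y$. Each of the others has $\lambda\cdot(g^{j,J}-p^\nu)\le\delta$. Thus at least $n/(k+1)$ indices satisfy
$$\lambda\cdot d^{j,l}\le\lambda\cdot d^{j,J}\le2/\nu\qquad(0\le l\le J).\tag{7}$$

*A stable range of scales.* By (6), every term of $\sum_{j,i}\arctan d_i^{j,l}$ is nondecreasing in $l$. Divide $[0,J]$ into $\nu$ intervals of length $2\nu^2$. On one of them the sum, and hence each term, increases by at most $\pi nk/\nu$. Let $l_\nu$ be its midpoint, and put $\tau_\nu=\rho^{l_\nu}\le\exp(-\nu)$.

Pass to a subsequence on which $p^\nu\to p$ and $d^{j,l_\nu}\to d^j\in(-\infty,\infty]^k$ for every $j$. Let $I$ contain the indices for which $d^j$ is finite. By (6), $d^j\ge z^j-p$.

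For (a), first let $\lambda>0$. One set of at least $n/(k+1)$ indices satisfies (7) for infinitely many $\nu$. Since the components are bounded below, these indices belong to $I$ and have $\lambda\cdot d^j\le0$. Any other $\lambda\in\Lambda$ is a limit of positive ones, and again one set of indices occurs infinitely often.

For (b), let $i_\nu=\lfloor\ln t/\ln\rho\rfloor$. Then $\rho^{i_\nu}\to t$, and $|i_\nu|\le\nu^2$ for large $\nu$. By the choice of the interval, $d^{j,l_\nu+i_\nu}\to d^j$. Therefore $w^\nu=g^{j,l_\nu+i_\nu}$ satisfies $(w^\nu-p^\nu)/\tau_\nu\to td^j$. □

### Clusters

**Lemma 1.** *Let $A\subset I$ be nonempty, with $d^j\ne0$ for $j\in A$. There are $S\subset A$ with $|S|\ge|A|/k$ and probes $v^j=t_jd^j$ $(j\in S)$ with the following property. Let $K$ be the convex hull of $0$ and the $v^j$, and let $m=\dim K$. For $T\subset S$ and $s\in(0,1)$, let $K(T,s)$ be the same hull with $v^j$ replaced by $sv^j$ for $j\in T$. Then*
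$$\operatorname{vol}_mK(T,s)\ge(1-8^{-k-1})\,s^{m|T|/|S|}\operatorname{vol}_mK.\tag{8}$$

*Proof.* Choose a nonzero subspace $V$ maximizing $|\{j\in A\mid d^j\in V\}|/\dim V$. Let $S$ be this index set and $m=\dim V$. By maximality, these vectors span $V$, we have $|S|\ge|A|/k$, and any subspace of dimension $i$ contains at most $i|S|/m$ of them. For positive $t=(t_j)_{j\in S}$, with corresponding hull $K_t$, put
$$F(t)=\operatorname{vol}_mK_t\Big/\prod_{j\in S}t_j^{m/|S|}.$$

We claim that $\inf F>0$. List the indices by nonincreasing $t_j$, and select a basis greedily. At most $(i-1)|S|/m$ entries precede its $i$th member. View the listed values $\ln t_j$ as a step function on $(0,|S|]$. The value for the $i$th member is then at least the average of this function over $((i-1)|S|/m,\ i|S|/m]$. So the product of the $t_j$ over the basis is at least the denominator of $F$. Hence $F$ is at least $1/m!$ times the smallest absolute determinant of a basis of $V$ among the $d^j$.

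Choose $t$ with $(1-8^{-k-1})F(t)\le\inf F$. Comparing with the vector in which $t_j$ is multiplied by $s$ on $T$ gives (8). □

We call $(S,(v^j),K)$ a *cluster*. The following preparation serves both Theorem 2 and Theorem 4.

An index with $d^j=0$ is settled by any list. If there are at least $n/(2k+2)$ of these, no question is needed, and $W=\{0\}$ proves Theorem 2. Assume otherwise. By Theorem 1(a), each set
$$A_\lambda=\{j\in I\mid d^j\ne0,\ \lambda\cdot d^j\le0\}\qquad(\lambda\in\Lambda)$$
has more than $n/(2k+2)$ elements. There are finitely many such sets. Fix a cluster in each, so that
$$|S|\ge\frac n{2k(k+1)}.\tag{9}$$

Suppose that a point $c\in K$ is picked in every cluster. For each $\lambda\in\Lambda$, one picked point has $\lambda\cdot c\le0$. By separation, the convex hull of the picked points meets $-\mathbb R^k_+$. By Carathéodory's theorem, at most $k+1$ clusters, indexed by $i$, satisfy
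$$\sum_i\alpha_ic^i\le0,\qquad\alpha_i>0,\qquad\sum_i\alpha_i=1.\tag{10}$$

### Proof of Theorem 2

Write $h_C(\mu)=\max_{y\in C}\mu\cdot y$, and let $\beta=8^{-k}/(4k)$.

*A symmetric core.* In a cluster, the integral of $\operatorname{vol}_m(K\cap(2c-K))$ over $c\in K$ equals $2^{-m}(\operatorname{vol}_mK)^2$. As in Stein (1956), we can therefore pick $c\in K$ so that the symmetric set $Q=(K-c)\cap(c-K)$ has volume at least $2^{-m}\operatorname{vol}_mK$. We claim that, whenever $|T|\le\beta|S|$,
$$h':=\max\Big(0,\max_{j\in S\setminus T}\mu\cdot v^j\Big)\ge\mu\cdot c+\tfrac12h_Q(\mu)\qquad\text{for all }\mu.\tag{11}$$

By (8), $K(T,\frac12)$ omits at most a share $\frac38 8^{-k}$ of the volume of $K$. If $y\in c+\frac34(K-c)$, then $y+\frac14Q\subset K$. Were $y$ outside $K(T,\frac12)$, half of $y+\frac14Q$ would be omitted, which is a share of at least $\frac128^{-k}$. Hence $K(T,\frac12)\supset c+\frac34(K-c)$.

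With $h=h_K(\mu)$ and $a=\mu\cdot c\le h$, this gives $\max(h',h/2)\ge(3h+a)/4$. If $h+a>0$, the right side exceeds $h/2$, so $h'\ge(3h+a)/4\ge(h+a)/2$. If $h+a\le0$, then $h'\ge0\ge(h+a)/2$. Since $h\ge a+h_Q(\mu)$, (11) follows.

*Balancing the clusters.* Apply (10) to these points $c$. Put $\bar Q=\sum_i\alpha_iQ_i$, and let $\bar m$ be its dimension. In its span, define the ratio of mixed volume to volume
$$\omega_i=V(Q_i,\bar Q,\dots,\bar Q)/\operatorname{vol}_{\bar m}\bar Q\ \ge0.$$
We use two standard facts (Schneider, 2014, Chapters 5 and 7). Mixed volume is linear in each argument, so $\sum_i\alpha_i\omega_i=1$. By the Brunn–Minkowski theorem, $\operatorname{vol}_{\bar m}(\bar Q+sQ_i)^{1/\bar m}$ is concave in $s\ge0$. It thus lies below its tangent at $0$, which gives
$$\operatorname{vol}_{\bar m}(\bar Q+sQ_i)\le(1+s\omega_i)^{\bar m}\operatorname{vol}_{\bar m}\bar Q.\tag{12}$$
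Set $s_i=1/(1+\omega_i)$. Then $s_i\omega_i\le1$ and $\sum_i\alpha_i/s_i=2$.

*Cells.* In cluster $i$, take a maximal set of the $v^j$ whose pairwise differences lie outside $Q_i/8$. Their translates of $Q_i/16$ are disjoint and lie in $K_i+(K_i-c^i)/16$. Comparing volumes, there are at most $34^k$ of them. This divides $S_i$ into at most $34^k$ parts, each with its $v^j$ in a translate of $Q_i/8$.

In each part, take a maximal set of the $s_iv^j$ whose pairwise differences lie outside $\bar Q/16$. Their translates of $\bar Q/32$ are disjoint and lie in a translate of $(\bar Q+4s_iQ_i)/32$. By (12), there are at most $5^k$ of them. Thus $S_i$ is divided into at most $170^k$ cells, within each of which
$$v^j-v^{j'}\in Q_i/4,\qquad s_i(v^j-v^{j'})\in\bar Q/8.\tag{13}$$

Call a cell *heavy* if it has more than $\beta|S_i|/170^k$ indices. Let $W_i$ contain one $v^j$ from each heavy cell, and put $W=\bigcup_is_iW_i$. Then $|W|\le(k+1)170^k\le2^{9k}$. By (9) and $8k^2(k+1)\le12^k$, a heavy cell has at least
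$$\frac{1360^{-k}n}{8k^2(k+1)}\ge2^{-14k}n$$
indices. The other cells of cluster $i$ hold at most $\beta|S_i|$ indices in all. In particular, $W_i\neq\emptyset$.

*Each probe settles its own cell.* Let $w\in W$, and let $\lambda\ge0$ satisfy $\lambda\cdot w\le\lambda\cdot w'$ for all $w'\in W$. Put
$$L_i=\max\Big(0,\max_{v\in W_i}(-\lambda\cdot v)\Big),\qquad L=\max_is_iL_i=\max(0,-\lambda\cdot w).$$
Apply (11) with $\mu=-\lambda$ and with $T$ the union of the cells that are not heavy. Together with (13) and the symmetry of $Q_i$, it gives $L_i\ge-\lambda\cdot c^i+\frac14h_{Q_i}(\lambda)$. By (10),
$$\tfrac14h_{\bar Q}(\lambda)\le\sum_i\alpha_iL_i\le L\sum_i\alpha_i/s_i=2L.$$

Let $j$ belong to the cell of $w$, in cluster $i$. If $L>0$, then (13) gives
$$s_i\lambda\cdot v^j\le-L+\tfrac18h_{\bar Q}(\lambda)\le0.$$
If $L=0$, then $\lambda$ vanishes on $Q_i$, whose span contains $v^j$. In both cases $\lambda\cdot d^j\le0$. □

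### Proof of Theorem 4

We first construct questions about probes that settle many indices whatever the answers. Let
$$\gamma=\frac1{96k^2(k+1)\ln(8k)}.$$
As noted above, we may assume that fewer than $n/(2k+2)$ of the $d^j$ vanish.

*A distribution with a margin.* Apply (10) with $c$ the mean of the $v^j$ in each cluster. Draw $i$ uniformly, then $j\in S_i$ uniformly, and let $w=\alpha_iv^j$. Call this distribution $P$. Its mean is at most $0$. For $\lambda\ge0$, let $\sigma(\lambda)$ be the maximum of $|\lambda\cdot w|$ on its support. We claim that
$$P\{\lambda\cdot w\le-\gamma\sigma(\lambda)\}\ge\gamma.\tag{14}$$

Assume $\sigma=\sigma(\lambda)>0$, attained at $\alpha_iv^*$ in cluster $i$. Put $\sigma'=\sigma/\alpha_i$, and let $T$ contain the $j\in S_i$ with $|\lambda\cdot v^j|>\sigma'/(8k)$. The set $K'=K_i(T,1/(8k))$ lies in the slab $|\lambda\cdot y|\le\sigma'/(8k)$. Its copy $(1-\frac1{2k})K'+\frac1{2k}v^*$ lies in $K_i$, misses the slab, and has at least half the volume of $K'$. So $K'$ has at most $2/3$ of the volume of $K_i$, and (8) gives $|T|/|S_i|\ge1/(3k\ln(8k))$.

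It follows that the mean of $|\lambda\cdot w|$ is at least $4\gamma\sigma$. The mean of $\lambda\cdot w$ is at most $0$, so the mean of its negative part is at least $2\gamma\sigma$. The negative part never exceeds $\sigma$, which proves (14).

*The questions.* By the net theorem of Haussler and Welzl (1987), for a family of sets of VC dimension $d$ there are $O((d/\eta)\ln(d/\eta))$ support points meeting every member of probability at least $\eta$. Intersections of two open or closed halfspaces have VC dimension $O(k)$. Take such a net $W$ for them with $\eta=\gamma/(4k)$. Then $|W|=O(k^5\ln^2k)$.

First find a worst member $w^0$ of $W$ by successive comparisons. Put $L(\lambda)=-\lambda\cdot w^0$. By (14), every consistent $\lambda$ satisfies
$$\gamma\sigma(\lambda)\le L(\lambda)\le\sigma(\lambda).$$
Next let $M=\lceil2k/\gamma\rceil$, and locate each $w\in W$ by bisection among the probes $(l/M)w^0$, $0<l<M$. This yields an $l\in\{0,\dots,M-1\}$ such that every consistent $\lambda$ satisfies
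$$-\lambda\cdot w\le\frac{l+1}ML(\lambda),\qquad\text{and, if }l\ge1,\qquad-\lambda\cdot w\ge\frac lML(\lambda).\tag{15}$$
In all, $O(k^5\ln^3k)$ questions are asked.

*The settled indices.* If every consistent $\lambda$ has $\sigma(\lambda)=0$, all indices in the chosen clusters are settled. Otherwise fix a consistent $\lambda^*$ with $L(\lambda^*)=1$. Since $\sigma(\lambda^*)\ge1$, the halfspace $H=\{w\mid\lambda^*\cdot w\le-\gamma\}$ has probability at least $\gamma$. Each $w\in W\cap H$ has $l\ge1$ in (15). Hence, for these $w$ and every consistent $\lambda$,
$$|(\lambda-L(\lambda)\lambda^*)\cdot w|\le L(\lambda)/M.\tag{16}$$

Choose from $W\cap H$ a basis of its span with maximal absolute determinant. By Cramer's rule, $W\cap H$ lies in the set $\Pi$ of combinations of this basis with coefficients in $[-1,1]$. The set $\Pi$ is an intersection of $2k$ closed halfspaces. The complement of each meets $H$ in a set that avoids $W$, and so has probability below $\gamma/(4k)$. Thus $P(H\cap\Pi)\ge\gamma/2$.

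For $w\in H\cap\Pi$ and consistent $\lambda$, applying (16) to the basis gives
$$\lambda\cdot w\le L(\lambda)(-\gamma+k/M)\le0.$$
By (9), each index is drawn with probability at most $2k(k+1)/n$. In every case, therefore, at least $\gamma n/(4k(k+1))$ indices are settled.

*Passing to nondominated points.* The questions form a finite decision tree. Fix multipliers (3) for every leaf and every index it settles. We ask the questions with $w^\nu$ in place of each probe $w$.

If $u(w^\nu)\le u(w'^{\,\nu})$, the mean value theorem gives $\lambda(\xi)\cdot(w^\nu-w'^{\,\nu})\le0$ for some $\xi$ between the two points. Dividing by $\tau_\nu$ and using Theorem 1(b), we obtain $\lambda(p^\nu)\cdot(w-w')\le\eta_\nu$. Here $\eta_\nu\to0$, and it depends on $u$ only through the known modulus. Since $\lambda(p^\nu)\in\Lambda$ and $z^j-p\le d^j$, (3) lets us choose $\nu$ in advance so that, at whichever leaf is reached, every settled index has
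$$\lambda(p^\nu)\cdot\Big(z^j-\frac\varepsilon2e-p^\nu\Big)<0.$$
For a differentiable quasiconcave function, this implies $u(z^j-\frac\varepsilon2e)<u(p^\nu)$.

We now compare $p^\nu$ with the incumbent and delete the settled candidates. As in Theorem 3, the output is $\varepsilon$-final after $O(k^6\ln k\,\ln(3/\varepsilon))$ iterations. The number of comparisons is $O(k^{11}\ln^4k\,\ln(3/\varepsilon))$. □

### Proof of Theorem 5

We work with the unscaled objectives of (5).

*Geometry of the tree.* Every descendant of a node $v$ at level $l$ has its center in $[t_v,t_v+\theta^l/4]$. Hence the centers of distinct nodes at level $l$ differ by more than $2\theta^l$. A feasible $y$ equals $(\mathbb ET,\mathbb ET^2)$ for a random leaf center $T$, and then
$$a_v(y)=\theta^{2l}-\mathbb E(T-t_v)^2.$$
By the triangle inequality in $L^2$, at most one node at each level has $a_v(y)>0$. In particular, $\varphi_i(y)<1$.

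Fix a path $v_0,\dots,v_q$ from the root to a leaf, and write $a_l=a_{v_l}$. Then $a_0\ge0$ at feasible points. From $\mathbb E(T-t_{v_l})^2\le2\mathbb E(T-t_{v_{l-1}})^2+\theta^{2l-2}/8$ we get
$$-a_l\le-2a_{l-1}+3\theta^{2l-2}.\tag{17}$$

*The value function.* For $l=1,\dots,q$, define
$$g_l=a_l^++\min_{i\in R_{v_l}}(x_i-\varphi_i),\qquad b_l=\frac1r\sum_ix_i-\sum_{j=1}^{l-1}a_j,$$
$$M_l=(\theta^2/12)^l,\qquad\kappa_l=M_l\theta^{2l}/4,\qquad c_l=-\sum_{j=l}^q\kappa_j.$$
Let $U_l=c_l+M_l(2g_l-b_l)$ and $u=\min_lU_l$. We have
$$2g_l-b_l=2\min_{i\in R_{v_l}}\big[f_i-(\varphi_i-a_l^+)\big]+\sum_{j=1}^{l-1}a_j,$$
and $\varphi_i-a_l^+$ is convex in $y$ for $i\in R_{v_l}$. This formula defines $u$ on $\mathbb R^k$ as a concave piecewise linear function of the criterion vector, nondecreasing in its first $4r$ components. The tree has at most $2B^q$ nodes and $M_l\le1/12$, so the slopes in $y_1$ and $y_2$ are at most $B^q$ in absolute value.

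Add to $u$ the term $2B^q(z_{4r+1}+z_{4r+2}+z_{4r+3})$, which vanishes on $Z$. Now $u$ satisfies condition 2, and
$$u(z)-u(z-\eta e)\le9B^q\eta\qquad(\eta\ge0).\tag{18}$$

*What a feasible point reveals.* On $X$ we have $g_l\ge0$ and $\frac1r\sum_i x_i\ge\sum_{j=1}^qa_j^+$. Hence $b_l\ge\max(0,-a_{l-1})$. By (17),
$$b_{l+1}=b_l-a_l\le3b_l+3\theta^{2l-2}.$$
Put $V_l=c_l-M_lb_l\le U_l$. Since $3M_{l+1}\theta^{2l-2}=\kappa_l$,
$$V_{l+1}-V_l\ge(M_l-3M_{l+1})b_l\ge0.$$
Consequently,
$$g_l=0\quad\Longrightarrow\quad u=\min(U_1,\dots,U_{l-1},V_l)\le-\kappa_q,\tag{19}$$
and this value depends on the path only through $v_0,\dots,v_{l-1}$.

*What the output must satisfy.* Take $y=(t_{v_q},t_{v_q}^2)$ and $x=\varphi(y)$. There $\frac{15}{16}\theta^{2l}\le a_l\le\theta^{2l}$, and no node off the path has $a_v>0$. Thus
$$2g_l-b_l=a_l-\sum_{j>l}a_j\ge\theta^{2l}/2,$$
so $U_l\ge c_l+2\kappa_l\ge0$. By (18), allowing for the scaling, an $\varepsilon$-final point has $u\ge-27B^q\varepsilon$. Since $\varepsilon\le2^{-4kq}\le2^{-(10r+27)q}$, this exceeds $-\kappa_q=-\frac14(\theta^4/12)^q$. By (19), an $\varepsilon$-final point has $g_l>0$ for all $l$.

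*Counting.* Choose the leaf uniformly at random, and fix the random seed of the procedure. A criterion vector determines $(x,y)$. Follow the run with a level counter $l$, starting at $1$. At each point shown, including the output, *test* whether $g_l>0$. If so, reveal $v_l$, increase $l$, and test the same point again, unless the whole path is now revealed. If not, (19) shows that the reported value is determined by the nodes already revealed.

A nondominated point passes the test for at most $2^r+1$ of the $4^r$ possible children $v_l$. Indeed, at most one child has $a_v>0$. Also, the at most $2r$ positive slacks cover at most $2^r$ patterns, by the inequality of arithmetic and geometric means over the $r$ blocks.

When level $l$ is reached, $v_l$ is uniform among the children, given the history. The sequence of points tested until the first pass is determined by that history. Call the level *quick* if it is passed within $2^{r-4}$ tests. This has probability at most $2^{r-4}(2^r+1)/4^r\le1/8$. By Markov's inequality, at least $q/2$ levels are quick with probability at most $1/4$.

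A successful run passes all $q$ levels. If fewer than $q/2$ are quick, it makes more than $2^{r-5}q$ tests. But there is at most one failed test per point shown, and at most $q$ passed tests, so there are at most $2^{r-6}q+q\le2^{r-5}q$ tests. Hence the success probability, averaged over leaves and seeds, is at most $1/4$. The same bound then holds for some leaf. □
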